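# Ghosts of small total variation: The worst-case accuracy of parallel-beam tomography with arbitrarily small pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** To determine how different two images can be if they have the same parallel-beam data and bounded total variation (TV), when the pixels may be arbitrarily smaller than the line spacing $s$.

**Methods:** Upper bounds follow from a sampling inequality for line integrals of bounded functions of bounded variation. Lower bounds follow from images in which a fine texture on a small area cancels, at every detector and in every direction, a faint pattern on a large area.

**Results:** For bounded images and at least a constant times $1/s$ views, the largest possible $L^1$ difference has exact order $s^{2/3}$ for line integrals and $s^{4/5}$ for integrals over abutting strips. Additional views do not improve these orders. For line integrals, constrained TV minimization attains the order $s^{2/3}$ uniformly over all pixel sizes up to $s$. For a given number of measurements, suitably sparse views are better, by a power, than the classical proportion of views to detectors.

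**Conclusions:** TV controls the artifacts of small pixels, but no reconstruction method attains the accuracy of order $s$ that the line spacing suggests.

## I. Introduction

Herman, Garduño, Davidi and Censor [1] compare tomographic reconstructions by two numbers, the residual and the TV. They report that pixels of half the line spacing give better pictures than pixels equal to it, and they credit TV with suppressing the artifacts that the additional unknowns could produce.

This raises a quantitative question. If the lines stay fixed while the pixels keep shrinking, how large an artifact can escape both numbers?

A natural guess is an artifact of $L^1$ norm comparable to the line spacing $s$. Averages over squares of side $s$ determine an image of bounded TV to this accuracy, and a scanner with about $1/s$ views collects a comparable number of measurements. We show that the correct order is $s^{2/3}$.

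The closest earlier work is Natterer's worst-case analysis [2, 3]. It shows that, for Sobolev classes and $L^2$ error, suitably sampled line integrals give the optimal order of accuracy. We follow its strategy of first estimating the projections and then using the regularity of the image. Logan [4] showed that functions invisible in finitely many complete views are essentially of high frequency. Stefanov [5] described how undersampling displaces oscillations and changes their frequency, which is the mechanism behind our lower bound. Katsevich [6] analyzed reconstruction from discrete data near rough edges.

Among results on nonlinear recovery, those of Alberti et al. [7] concern finitely many complete views and leave the sampling of the detector variable open. Niinimäki et al. [8] prove convergence of TV-regularized solutions under pixel refinement, which is a different matter from closeness to the object. Siegel [9] obtains nearly optimal rates from Fourier samples and leaves Radon samples open. We know of no earlier determination of the worst-case $L^1$ error under a TV bound for the standard, fully discrete geometry.

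Section II states the results, Section III describes the extremal example, and Section IV discusses their scope. The proofs are in the Appendix.

## II. The Ambiguity Left by the Data

### A. Images, data and residuals

Let $D=[-1,1]^2$ and write $|f|_{BV}=\int_{\mathbb R^2}|\nabla f|$. Our class $\mathcal C$ consists of the functions $f:\mathbb R^2\to[0,1]$ that vanish outside $D$ and have $|f|_{BV}\le1$.

With $\theta=(\cos\varphi,\sin\varphi)$, put
$$Rf(\varphi,t)=\int f(t\theta+\tau\theta^\perp)\,d\tau .$$
We use the precise representative of $f$, to which radial mollifications converge outside a set of zero length [10, Corollary 3.80].

There are $V$ views, $\varphi_v=\pi v/V$ for $0\le v<V$, and the spacing is $s\in(0,1]$. The detector response $a$ is the $q$-fold convolution of $s^{-1}1_{[-s/2,s/2]}$. Thus $q=0$ gives line integrals, as in the constraints of [1], and $q=1$ gives abutting strips. The data and their norm are
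$$(Af)_{v,j}=\big(a*Rf(\varphi_v,\cdot)\big)(js),\qquad \|b\|^2=\frac sV\sum_{v}\sum_{j\in\mathbb Z}|b_{v,j}|^2 .$$
For $q=0$, $\|Af-b\|$ is the residual of [1] multiplied by $\sqrt{s/V}$.

A *ghost* is a function $u$ with $Au=0$. The *ambiguity* is
$$E_q(s,V)=\sup\{\|f-g\|_1: f,g\in\mathcal C,\ Af=Ag\}.$$
Every reconstruction method has worst-case error at least $E_q/2$ on $\mathcal C$. Choosing any member of $\mathcal C$ that fits the data gives error at most $E_q$.

Constants implicit in $\lesssim$ and $\asymp$ depend only on $q$, unless stated otherwise.

### B. The order of the ambiguity

Our main result is that, **for all sufficiently small $s$ and all $V\ge 1/(3s)$,**
$$E_q(s,V)\asymp s^{\alpha},\qquad \alpha=\frac{2q+2}{2q+3}. \tag{1}$$
Any fixed number could replace the 3. The lower bound (Theorem 3) is attained by one pair of images whose data agree in every direction.

The upper bound is a case of Theorem 1. Call a real function $u$ *admissible* if it vanishes outside $D$, $|u|\le1$ and $|u|_{BV}\le1$. Then, for every $V$,
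$$\|u\|_1\lesssim\|Au\|^{2/3}+\frac1V+\Big(s^{2q+2}+\frac{s^{2q+1}}V\Big)^{1/(2q+3)}. \tag{2}$$
For $q=0$ and $V\le1/s$, we also have
$$\|u\|_1\lesssim\|Au\|^{2/3}+\frac1V+s^{1/2}V^{-1/6}\log^{1/3}(3/s). \tag{3}$$

### C. Independence of the pixel size

Divide $D$ into $J$ pixels of side $h$, and let $f_x$ be the image with pixel values $x\in[0,1]^J$. As in [1], $TV(x)$ is the sum of the Euclidean norms of the forward-difference gradients over the pixels outside the last row and column.

Let $q=0$, $V\ge1/(3s)$, $f\in\mathcal C$ and $\|Af-b\|\le\delta$. By Theorem 2, $h\,TV(x)\le T$ implies
$$\|f_x-f\|_1\le C(T)\,\big(s+\delta+\|Af_x-b\|\big)^{2/3}, \tag{4}$$
where $C(T)$ does not depend on $h$. No optimality of $x$ is required, so (4) applies to an output of superiorization with values in $[0,1]$. Theorem 2 also shows that constrained TV minimization has error $O((s+\delta)^{2/3})$ for every $h\le s$.

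### D. Dividing the measurements among the views

The number of measurements is of order $m=V/s$. Classical sampling theory prescribes $V\asymp1/s$ [3, Chapter III]. Substitution in (1)–(3), together with the bound $E_q\gtrsim s^\alpha+1/V$ of Theorem 3, gives the following.

| | Lines | Abutting strips |
|---|---|---|
| $V\asymp1/s$ | $E_0\asymp m^{-1/3}$ | $E_1\asymp m^{-2/5}$ |
| Sparse views | $E_0\lesssim m^{-3/8}\log^{1/3}m$ for $V\asymp s^{-3/5}$ | $E_1\asymp m^{-3/7}$ for $V\asymp s^{-3/4}$ |
| Every $V$ | $E_0\gtrsim m^{-2/5}$ | $E_1\gtrsim m^{-4/9}$ |

Thus sparse views improve on the classical proportion. However, no proportion attains the order $m^{-1/2}$ given by $m$ pixel averages.

## III. An Illustrative Example

We describe the ghost for $q=0$ informally. Put $r=s^{2/3}$. Take a patch of stripes of diameter about $r$, at distance about $s^{1/3}$ from the origin, with the stripes pointing toward the origin. Let their frequency exceed the sampling frequency $2\pi/s$ by about $1/r$.

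The detectors cannot distinguish this patch from a pattern of frequency about $1/r$. Aliasing preserves the dependence of the data on the viewing angle. As a result, it magnifies distances along the lines by about $r/s$, and the equivalent pattern is a fan of length about 1 and opening $s/r$.

Now place about $s^{-1/3}$ such patches around a circle. They occupy an area of order $s$, so at unit contrast their TV is of order 1. Their fans cover an area of order 1, with contrast $r$ and frequency $1/r$, so their TV is also of order 1. The patches minus the fans form a ghost of $L^1$ norm about $s^{2/3}$.

The sparse-data experiment of [1] has $s\approx1/121$, $V=60$ and $h=s/2$, so $V\ge1/(3s)$ and $s^{2/3}\approx5s$. We have not evaluated our constants, and we do not claim that this ghost causes the artifacts seen there.

## IV. Discussion and Conclusions

The residual, the TV and a bound on the values together control the error, however small the pixels are. The best possible control is of order $s^{2/3}$ for lines. The obstruction is a faint, widely spread pattern, and this is why an $L^2$ analysis misses it. Taking $r\asymp s$ in the proof of Theorem 1 bounds the $L^2$ ambiguity by $O(s^{1/2})$ when $V\ge1/(3s)$, the same order as for pixel averages.

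The bound on the values cannot be omitted: without it the ambiguity for lines is at least of order $s^{3/5}$, as shown in the final Remark. We do not determine the exact order in that case. Nor do we determine it for intermediate numbers of views, which for lines means roughly $s^{-3/5}<V\ll1/s$. Objects without fine texture may be recovered more accurately than these worst-case rates indicate.

## Appendix

### A sampling inequality

We use $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, so the Fourier transform of $Rf(\varphi,\cdot)$ is $\hat f(\rho\theta)$. Put
$$\kappa=2\pi/s,\qquad \sigma^2=s^2+s/V,\qquad \Lambda(z)=(1-|z|)_+,\qquad \operatorname{sinc}z=\frac{\sin z}z .$$
Write $A_0$ for $A$ with $q=0$. The lines $x\cdot\theta_v=js$ are called *rays*.

Fix a smooth radial probability density $\omega$ supported in the unit disc. Fix a real radial Schwartz function $\Phi$ with $\hat\Phi=1$ for $|\xi|\le1$ and $\hat\Phi=0$ for $|\xi|\ge2$. Write $\omega_d=d^{-2}\omega(\cdot/d)$, and likewise for other kernels.

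Let $u$ be admissible. Mollification preserves the bounds on $|u|$ and $|u|_{BV}$, and the data and the $L^1$ norm converge under it. We may therefore assume that $u$ is smooth and supported in $B(0,2)$. Put
$$\mu=|\nabla u|\,dx,\qquad w_d=u-u*\omega_d .$$
Since $\|w_d\|_2^2\le2\|w_d\|_1\lesssim d$, and $|1-\hat\omega|\gtrsim1$ outside the unit disc,
$$\int_{|\xi|\ge 1/d}|\hat u|^2\lesssim d\qquad(d>0). \tag{5}$$

For a real Schwartz function $w$, let $w_{v,j}(\tau)=w(js\theta_v+\tau\theta_v^\perp)$ and define
$$Q_L(w)=\frac sV\sum_{v,j}\iint w_{v,j}(\tau)w_{v,j}(\tau')\Lambda\Big(\frac{\tau-\tau'}L\Big)d\tau\,d\tau'
=\frac s{VL}\sum_{v,j}\int\Big|\int_y^{y+L}w_{v,j}\Big|^2dy .$$
The second expression shows that $Q_L^{1/2}$ is a seminorm.

**Lemma 1.** For $L>0$ and $0<d\le s$,
$$Q_L(w)\lesssim\frac sd\int\Big(\frac LV+\frac1{|\xi|}\Big)(1+d^2|\xi|^2)|\hat w|^2d\xi. \tag{6}$$
If $w$ is supported in $B(0,3)$, then $\|A_0w\|^2\le2Q_{12}(w)$ and
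$$\frac1V\sum_v\int|\hat w(\rho\theta_v)|^2d\rho\lesssim\int\Big(\frac1V+\frac1{|\xi|}\Big)|\hat w|^2d\xi. \tag{7}$$

**Proof.** Apply
$$|G(js)|^2\lesssim d^{-1}\int_{js}^{js+d}(|G|^2+d^2|G'|^2)$$
to $G(t)=\int_y^{y+L}w(t\theta_v+\tau\theta_v^\perp)d\tau$. Sum over $j$ and use Plancherel's theorem in $(t,y)$. Then (6) follows from
$$\frac1V\sum_vL\operatorname{sinc}^2(L\xi\cdot\theta_v^\perp/2)
\lesssim\frac LV\Big(1+\sum_{k\ge1}\min\Big\{1,\frac{V^2}{L^2|\xi|^2k^2}\Big\}\Big)
\lesssim\frac LV+\frac1{|\xi|}.$$
If $w$ is supported in $B(0,3)$, $L=12$ and $y\in[-9,-3]$, then $G=Rw(\varphi_v,\cdot)$. This gives the bound on $A_0w$. The same Plancherel computation, without sampling in $t$, gives (7). $\square$

The multiplier $\hat\omega(d\xi/4)-\hat\omega(d\xi)$ is $O(\min\{|d\xi|^2,|d\xi|^{-2}\})$. Summing (5) over dyadic annuli in (6) therefore gives
$$Q_L(w_d-w_{d/4})\lesssim sd+sL/V\qquad(d\le s). \tag{8}$$
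The same bound, with $d=s$, holds for $u*(\omega_s-\Phi_s)$. Similarly, (7) applied to $w_s$ gives
$$\frac1V\sum_v\int_{|\rho|\ge1/s}|\hat u(\rho\theta_v)|^2d\rho\lesssim\sigma^2. \tag{9}$$

**Lemma 2.** For every segment $I$ of length $d$ with midpoint $z$,
$$\int_I|w_d|\lesssim\mu(B(z,3d)). \tag{10}$$

**Proof.** Let $S\subset B(z,3d)$ be the square of side $4d$ centered at $z$ and aligned with $I$. Let $u_S$ be the mean of $u$ on $S$. Integration perpendicular to $I$ gives
$$\int_I|u-u_S|\lesssim d^{-1}\int_S|u-u_S|+\mu(S).$$
On $I$ we also have $|u*\omega_d-u_S|\lesssim d^{-2}\int_S|u-u_S|$. Poincaré's inequality $\int_S|u-u_S|\lesssim d\,\mu(S)$ completes the proof. $\square$

**Lemma 3.** $\|A_0w_s\|\lesssim\sigma$.

**Proof.** With $L$ fixed, (8) cannot be summed over all scales, so we shorten $L$ as the scale decreases. Put
$$d_n=4^{-n}s,\qquad L_n=12\cdot2^{-n},\qquad X_n=Q_{L_n}(w_{d_n})^{1/2}.$$
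Since $u$ is smooth, $X_n\to0$. By (8), the numbers $y_n=Q_{L_n}(w_{d_n}-w_{d_{n+1}})^{1/2}$ satisfy $\sum y_n\lesssim\sigma$.

To estimate the cost of shortening $L$, note that
$$0\le\Lambda(z/L_n)-\Lambda(z/L_{n+1})\le\frac{|z|}{L_n}1_{\{|z|\le L_n\}}.$$
Cut each ray into segments of length $d=d_{n+1}$ and apply (10). Along one ray, the balls in (10) have bounded overlap.

A ray passing within $3d$ of both $x$ and $y$ has $|(x-y)\cdot\theta_v|\le6d$. There are $O(1+Vd/(|x-y|+d))$ such views, and $O(1)$ such rays in each. Hence $Q_{L_n}(w_{d_{n+1}})\le X_{n+1}^2+z_n$, where
$$z_n=\frac{Cs}V\iint_{|x-y|\le2L_n}\Big(1+\frac{Vd_n}{|x-y|+d_n}\Big)\frac{|x-y|+d_n}{L_n}\,d\mu(x)\,d\mu(y).$$
For fixed $x,y$, the sum of $|x-y|/L_n$ over the contributing $n$ is bounded. Also $\sum d_n/L_n\lesssim s$ and $\mu(\mathbb R^2)\le1$. Thus $\sum z_n\lesssim\sigma^2$.

The triangle inequality gives $X_n\le y_n+(X_{n+1}^2+z_n)^{1/2}$. Iterating,
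$$X_0\le\sum y_n+\Big(\sum z_n\Big)^{1/2}\lesssim\sigma .$$
Finally, $\|A_0w_s\|^2\le2X_0^2$. $\square$

### Upper bounds

**Theorem 1.** Every admissible $u$ satisfies (2). If $q=0$ and $V\le1/s$, it also satisfies (3).

**Proof.** *Step 1: reduction to low frequencies.* For $r\ge\max\{s,11/V\}$, put
$$Z^2=\frac1V\sum_v\int_{|\rho|\le1/r}|\hat u(\rho\theta_v)|^2d\rho .$$
Let $|\rho|\le1/r$. Taylor expansion of $e^{-i\rho x\cdot\theta}$ approximates $\hat u(\rho\theta)$ by a trigonometric polynomial in $\varphi$ of degree less than $V$. The error is at most $\|u\|_1(2e|\rho|/V)^V\lesssim2^{-V}$.

The mean squared modulus of that polynomial equals its average over the $2V$ directions $\pm\theta_v$. Integration in polar coordinates gives
$$\|u*\Phi_{2r}\|_2\lesssim r^{-1/2}Z+2^{-V}/r\lesssim r^{-1/2}Z+r.$$
Since $\|u-u*\Phi_{2r}\|_1\lesssim r$ and $u$ is supported in $B(0,2)$,
$$\|u\|_1\lesssim r+r^{-1/2}Z. \tag{11}$$

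*Step 2: proof of (2).* Poisson summation gives
$$s\sum_j(Au)_{v,j}e^{-ijs\rho}=\sum_k\hat a(\rho+k\kappa)\,\hat u((\rho+k\kappa)\theta_v). \tag{12}$$
Suppose $q\ge1$ and $|\rho|\le1/r$. Since $\hat a(\rho)=\operatorname{sinc}^q(s\rho/2)$, we have $|\hat a(\rho)|\gtrsim1$ and
$$\sum_{k\ne0}|\hat a(\rho+k\kappa)|^2\lesssim(s/r)^{2q}.$$
Parseval's identity, the Cauchy–Schwarz inequality and (9) yield
$$Z\lesssim\|Au\|+(s/r)^q\sigma. \tag{13}$$

For $q=0$, apply (12) to $u*\omega_s$, whose data are $Au-Aw_s$. The role of $\hat a(\rho)$ is then played by $\hat\omega(s\rho\theta_v)$, which is at least $\cos1$ for $|\rho|\le1/s$ and decreases rapidly. Lemma 3 and (9) again give (13).

Now (2) follows from (11) with
$$r=11/V+\|Au\|^{2/3}+(s^{2q}\sigma^2)^{1/(2q+3)}.$$

*Step 3: proof of (3).* Put $w=u-u*\Phi_s$. For $u*\Phi_s$ and $|\rho|\le1/s$, the right side of (12) is exactly $\hat u(\rho\theta_v)$. The Fourier transform of $r^{-1}\Lambda(t/r)$ is $\operatorname{sinc}^2(r\rho/2)$, which is nonnegative and is bounded below for $|\rho|\le1/r$. Hence $Z\lesssim\|Au\|+Y$, where
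$$Y^2=\frac{s^2}{rV}\sum_{v,j,j'}\Lambda\Big(\frac{(j-j')s}r\Big)\iint w_{v,j}(\tau)w_{v,j'}(\tau')\,d\tau\,d\tau'.$$
For $L\le1$, split the integrand using the weights $\Lambda((\tau-\tau')/L)$ and $\min\{1,|\tau-\tau'|/L\}$, whose sum is 1. The first part is $O(Q_L(w))$ by the Cauchy–Schwarz inequality.

For the second part, note that $\omega-\Phi$ has integral zero and so is the divergence of a Schwartz field. Thus
$$|u*(\omega_s-\Phi_s)|\lesssim s\,\mu*P_s,\qquad P(x)=(1+|x|)^{-3}.$$
It follows that $w$ satisfies (10) with $d=s$ and with $\mu$ replaced by $\mu+\mu*P_s$, a measure of bounded mass.

Count pairs of points as in Lemma 3. A pair $x,y$ contributes only to views with $|(x-y)\cdot\theta_v|\le7r$, and to $O(1)$ pairs $j,j'$ in each. Its total weight is at most a constant times
$$\Big(1+\frac{Vr}{|x-y|+r}\Big)\min\Big\{1,\frac{|x-y|+s}L\Big\}\lesssim\frac{Vr}L .$$
Therefore
$$Y^2\lesssim Q_L(w)+s^2/L. \tag{14}$$

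Let $\ell=\log(3/s)$, and choose $n\lesssim\ell$ with $d=4^{-n}s\le s^5/7$. We claim that the sum of $\int|w_d|$ over all rays is $O(1)$.

Only $O(s^{-2})$ rays meet $B(0,3)$. Cut them into segments of length $d$. Nonparallel rays meet at angles of at least $\pi/V$, so $O(s^{-4}V)$ segments have their midpoint within $6d$ of another of these rays. Each contributes at most $2d$, for a total of $O(1)$. For the remaining segments the balls in (10) have bounded overlap. This proves the claim.

Since $|w_d|\le2$, the claim gives $Q_L(w_d)\lesssim sL/V$. Applying (8) to the $n+1$ remaining pieces of $w$, we obtain
$$Q_L(w)\lesssim s^2+\ell^2sL/V.$$
With $L=\sqrt{sV}/\ell$, (14) becomes $Y^2\lesssim s^{3/2}V^{-1/2}\ell$. Now use (11) with
$$r=11/V+\|Au\|^{2/3}+s^{1/2}V^{-1/6}\ell^{1/3}.\qquad\square$$

**Theorem 2.** Let $q=0$, $V\ge1/(3s)$, $f\in\mathcal C$ and $\|Af-b\|\le\delta$. Then (4) holds for every $x\in[0,1]^J$ with $h\,TV(x)\le T$. Moreover, there is an absolute constant $C_0$ such that, for every $h\le s$, the problem
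$$\text{minimize }TV(x)\quad\text{subject to }x\in[0,1]^J,\quad\|Af_x-b\|\le\delta+C_0s$$
has a solution, and every solution satisfies $\|f_x-f\|_1\lesssim(s+\delta)^{2/3}$.

**Proof.** The pixel edges omitted from $TV$, including the boundary of $D$, have total length at most 12. Thus
$$h\,TV(x)\le|f_x|_{BV}\le\sqrt2\,h\,TV(x)+12 .$$
Applying (2) to $(f_x-f)/(\sqrt2T+13)$ gives (4).

Let $\bar f$ be the image of pixel averages of $f$, so that $|\bar f|_{BV}\le\sqrt2$. By (4) and compactness, it remains to show that $\bar f$ is feasible.

The function $u=f-\bar f$ has mean zero on each pixel. Poincaré's inequality gives $\|u\|_2^2\le\|u\|_1\lesssim h$. It also gives $|\int u\psi|\lesssim h\|u\|_2\|\nabla\psi\|_2$ for test functions $\psi$. By duality and the Cauchy–Schwarz inequality,
$$\int|\xi|^{-1}|\hat u|^2\lesssim h\|u\|_2^2\lesssim h^2.$$
Lemma 1 with $d=s$ now gives $\|A(u*\omega_s)\|^2\lesssim sh+h^2$. Lemma 3, applied to $u/3$, gives $\|A(u-u*\omega_s)\|\lesssim s$. Hence $\|Au\|\le C_0s$. $\square$

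### Lower bounds

**Theorem 3.** For all sufficiently small $s$, there is an admissible $u\in C_c^\infty(B(0,1))$ such that $\|u\|_1\gtrsim s^\alpha$ and
$$\big(a*Ru(\varphi,\cdot)\big)(js)=0\quad\text{for all }\varphi\text{ and all }j\in\mathbb Z. \tag{15}$$
For each $V$, every sufficiently fine pixel grid also carries an admissible ghost with $L^1$ norm $\gtrsim s^\alpha$. Furthermore, $E_q(s,V)\gtrsim s^\alpha+1/V$.

**Proof.** Put
$$r=s^\alpha,\quad \beta=s/r,\quad \lambda=\beta/r,\quad c=1/200,\quad \tau_0=cs/r .$$
Then $\beta\to0$ as $s\to0$, $\lambda\ge s^{-1/3}$, and the choice of $\alpha$ gives
$$\lambda\beta=\beta^{-2q}\ge1. \tag{16}$$
We call a quantity *negligible* if it is $O_k(s^k)$ for every $k$.

*Step 1: a patch and a fan with the same data.* Fix nonzero $\chi\in C_c^\infty(1,2)$ and $\eta\in C_c^\infty(-1,1)$. For $|\varphi|\le\pi$, let
$$p(\varphi,\rho)=\chi(r\rho)\,\eta(\varphi/\beta)\,e^{-i(\rho+\kappa)\tau_0\sin\varphi}.$$
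Define Schwartz functions by
$$\hat F(\rho\theta)=(r\rho)^qp(\varphi,\rho),\qquad \hat H(\rho\theta)=(r\rho)^qp(\varphi,\rho-\kappa)\qquad(\rho>0),$$
and set $G=H-(-1)^qF$.

Then $RG=\partial_t^qU$, where, for $|\varphi|\le\pi/2$,
$$U(\varphi,t)=(r/i)^q\big(e^{i\kappa t}-(-1)^q\big)\,r^{-1}\check\chi\Big(\frac{t-\tau_0\sin\varphi}r\Big)\eta(\varphi/\beta)e^{-i\kappa\tau_0\sin\varphi}. \tag{17}$$
Here $\check\chi$ is the inverse Fourier transform of $\chi$. For the other angles, $U(\varphi+\pi,-t)=(-1)^qU(\varphi,t)$.

The function $U$ vanishes for $t\in\Gamma=s(\mathbb Z+q/2)$. Since $a*\partial_t^qU$ is $s^{-q}$ times the $q$th central difference of $U$ with step $s$, the function $G$ satisfies (15).

*Step 2: their sizes.* Let $x_0=(0,\tau_0)$. In the variable $r(\xi-(\kappa,0))$, the functions $\beta^qe^{i\xi\cdot x_0}\hat H(\xi)$ have uniformly bounded supports and derivatives. Hence, for every $k$,
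$$|H(x)|+s|\nabla H(x)|\lesssim_k\Theta\,(1+|x-x_0|/r)^{-k},\qquad \Theta=\beta^{-q}r^{-2}. \tag{18}$$

For $F$, substitute $\xi=(\zeta_1,\beta\zeta_2)/r$ and $y=(x_1/\beta,x_2)$. This gives
$$F(x)=\frac\beta{r^2}\int e^{i\lambda(y\cdot\zeta-\psi(\zeta))}g_0(\zeta)\,d\zeta,\qquad
\psi(\zeta)=\tau_0\zeta_2+\frac{2\pi c\,\zeta_2}{\sqrt{\zeta_1^2+\beta^2\zeta_2^2}} .$$
The amplitude $g_0$ has uniformly bounded derivatives and is supported in $[\cos\beta,2]\times[-2,2]$.

As $s\to0$, $\psi$ converges smoothly to $2\pi c\,\zeta_2/\zeta_1$. The gradient of this limit, $2\pi c(-\zeta_2/\zeta_1^2,1/\zeta_1)$, is injective and has nonsingular derivative. Stationary phase and Plancherel's theorem therefore give
$$\|F\|_\infty\lesssim\frac\beta{r^2\lambda}=\frac1r,\qquad \|F\|_2^2\asymp\frac\beta{r^2}. \tag{19}$$
On the support of $g_0$, $\nabla\psi$ stays in a fixed compact subset of $(-\frac1{10},\frac1{10})\times(\frac1{100},\frac1{10})$. Integration by parts shows that $F$ is negligible, in $L^1$ and in $L^\infty$, outside
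$$W=\{|x_1|\le\beta/10,\ 1/100\le x_2\le1/10\}.$$

*Step 3: many copies.* Let $K=\lfloor\lambda\rfloor$. Let $F_k,H_k,G_k,W_k$ be the rotations of $F,H,G,W$ through $2\pi k/K$, for $0\le k<K$.

The centers of the $H_k$ are separated by $\gtrsim\tau_0/K\gtrsim r$. By (18), for any signs $\epsilon_k$,
$$\Big\|\sum\epsilon_kH_k\Big\|_\infty\lesssim\Theta,\qquad \Big|\sum\epsilon_kH_k\Big|_{BV}\lesssim K\Theta r^2/s\lesssim\Theta .$$

Each point lies in $O(1+K\beta)=O(\lambda\beta)$ of the sets $W_k$. By (16) and (19), the function $S=(\sum|F_k|^2)^{1/2}$ satisfies $\|S\|_\infty\lesssim\Theta r$ and $\|S\|_2\asymp\Theta r$. Hence $\|S\|_1\gtrsim\Theta r$. By Khintchine's inequality, we can choose the signs so that
$$M:=r^{-1}\Big\|\sum\epsilon_kF_k\Big\|_1\gtrsim\Theta .$$

The spectrum of $\sum\epsilon_kF_k$ lies in $|\xi|\le2/r$, so Bernstein's inequality bounds its variation by $O(M)$. Its supremum is $O(\lambda\beta/r)$, and $\lambda\beta/r=\Theta s/\sqrt r\le\Theta$.

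Up to sign, $\sum\epsilon_kF_k$ is the convolution of $\sum\epsilon_kG_k$ with $\Phi_{r/2}$. Consequently, $G^*=M^{-1}\sum\epsilon_kG_k$ satisfies
$$\|G^*\|_\infty+|G^*|_{BV}\lesssim1,\qquad\|G^*\|_1\gtrsim r. \tag{20}$$
Its $L^1$ norm outside $B(0,1/2)$ is negligible.

*Step 4: compact support.* Cutting off $G$ would destroy (15), so we modify its projections instead. We use the Helgason–Ludwig range theorem [3, Theorem II.4.2] in the following form. Suppose that $g$ is smooth, vanishes for $|t|\ge t_0$ and satisfies $g(\varphi+\pi,-t)=g(\varphi,t)$. Suppose also that each moment $\int t^kg\,dt$ is a homogeneous polynomial of degree $k$ in $\theta$. Then $g$ is the Radon transform of a smooth function supported in $|x|\le t_0$.

Let $N=\lfloor1/(8r)\rfloor$ and $d=s\lfloor r/s\rfloor$. Let $\mathbf T$ act in $t$ with the multiplier
$$\gamma(\rho)=\sum_{k=N}^{2N}\binom{2N}k\sin^{2k}(\rho d)\cos^{4N-2k}(\rho d),$$
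a maximally flat filter of Herrmann's type [11]. It has three properties.

1. $\mathbf T$ is a symmetric combination of translations by multiples of $2d$ of size at most $4Nd\le1/2$. In particular, it preserves vanishing on $\Gamma$.
2. $\gamma$ vanishes to order $2N$ at zero.
3. On the spectrum of $RG(\varphi,\cdot)$, we have $|\rho|d\in[1-s/r,2]$ modulo $2\pi$, so $\sin^2(\rho d)\ge2/3$ for small $s$. Hoeffding's inequality gives $0\le1-\gamma\le e^{-N/9}$ there.

Let $\vartheta\in C_c^\infty(-1/4,1/4)$ be even and equal to 1 on $[-1/8,1/8]$. Let $\Pi$ retain the angular harmonics $e^{in\varphi}$ with $|n|\le2N$. Define
$$g=\partial_t^q\,\Pi\,\mathbf T(\vartheta U).$$
This function has the required symmetry and vanishes for $|t|\ge3/4$. Its moments of order $k<2N$ are zero. For $k\ge2N$, its $k$th moment contains only harmonics with $|n|\le k$ and $n\equiv k\pmod 2$, so it is a homogeneous polynomial of degree $k$.

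Thus $g=RG'$, with $G'$ smooth and supported in $|x|\le3/4$. Since $\Pi\mathbf T(\vartheta U)$ vanishes on $\Gamma$, $G'$ satisfies (15) exactly.

To compare $G'$ with $G$, write
$$g-RG=\partial_t^q\Pi\mathbf T((\vartheta-1)U)+\Pi(\mathbf T-1)RG+(\Pi-1)RG .$$
Each term is negligible in $L^2(d\varphi;H^4(\mathbb R))$. For the first this follows from (17), and for the second from property 3.

For the third, the frequencies in $t$ and the amplitudes are bounded by a power of $1/s$. At each frequency, the angular dependence is $\eta(\varphi/\beta)e^{-i\rho'\tau_0\sin\varphi}$, possibly shifted by $\pi$, where $|\rho'|\tau_0\le2\kappa\tau_0\le N$. Integration by parts bounds its $n$th Fourier coefficient by $O_k((\beta|n|)^{-k})$ for $|n|>2N$. This suffices, since $\beta N\asymp\lambda$.

By Plancherel's theorem in polar coordinates, $G'-G$ is negligible in $H^3(\mathbb R^2)$, and hence in $C^1$. Replacing $G$ by $G'$ in $G^*$ therefore preserves (20). The real or the imaginary part, divided by a constant, is the required $u$.

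*Step 5: the remaining assertions.* Fix $s$ and $V$. The space $\mathcal Y=A(C_c^\infty(B(0,1)))$ is finite-dimensional. By mollification, it contains the data of all pixel images compactly supported in $B(0,1)$.

Choose functions in $C_c^\infty(B(0,1))$ whose data form a basis of $\mathcal Y$. For small $h$, the data of their pixel averages also form a basis, while the data of the pixel averages of $u$ tend to zero. A correction with coefficients tending to zero therefore turns the pixel averages of $u$ into an exact ghost. Half of this ghost is admissible for small $h$.

The positive and negative parts of an admissible ghost belong to $\mathcal C$ and have equal data. Hence $E_q\gtrsim s^\alpha$.

Finally, consider $\sin(2V\arg x)$ restricted to $1/2\le|x|\le1/2+1/(2V)$. It has variation $O(1)$ and $L^1$ norm $\asymp1/V$. It is odd under reflection in each axis $\mathbb R\theta_v$, so all $V$ of its projections vanish. Hence $E_q\gtrsim1/V$. $\square$

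**Remark.** To see that the bound on the values matters, take $q=0$, $r=s^{3/5}$ and $\beta=s^{1/5}$, keeping $\tau_0=cs/r$ and $\lambda=\beta/r$, and use a single copy of $G$. Steps 1 and 4 and the estimates for $F$ are unchanged. They give $\|F\|_1\asymp\beta/r$ and $|F|_{BV}\lesssim\beta/r^2=1/s$.

Since $r\kappa\beta^2=2\pi$, the function $e^{i\xi\cdot x_0}\hat H$ has uniformly bounded support and derivatives in the variables $(r(\xi_1-\kappa),\,\xi_2/(\kappa\beta))$. Thus $H$ is negligible outside $B(0,1/2)$, $\|H\|_1\lesssim1$ and $|H|_{BV}\lesssim1/s$. The resulting ghost has $\|u\|_1\gtrsim s^{3/5}|u|_{BV}$.
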